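# RAND AND CHI-SQUARE P-VALUES AT EVERY SIGNIFICANCE LEVEL: A QUASI-POLYNOMIAL SCHEME WITH THRESHOLD TOLERANCE

Claude

*Autonomous unpublished manuscript*

Whether clusterings agree more than chance allows is a question about a tail probability, and often an extremely small one. We study it for random set-partitions of $n$ elements with prescribed block sizes, with no restriction on the number or the sizes of the blocks. For the Rand distance and for Pearson's chi-square we approximate every p-value within a factor $1\pm\varepsilon$, up to a small shift of the threshold, in time $\exp((\log n/\varepsilon)^{O(1)})$. The shift is $\varepsilon(1+x)$. For a two-sided test, $x$ is the observed deviation from the mean. For a one-sided test of above-average agreement, $x$ is the observed chi-square or the number of pairs co-clustered in both partitions. Randomness is used only to detect and estimate p-values above an inverse polynomial. Without a shift the Rand problem is NP-hard to approximate within any factor. The main tool is a stability theorem for the null distribution under random one element moves.

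*Keywords:* consensus clustering; Rand index; exact tests; p-values; approximation schemes

## 1. Introduction

A consensus can be computed from any collection of clusterings, including clusterings that have nothing in common. A method for integrating data therefore needs a way to tell agreement from chance.

Filkov and Skiena [1] made two proposals toward this end. They compared the sum of Rand distances of a consensus with values simulated on random partitions. They also derived exact p-values for the event that much of one "gold standard" cluster falls in a single block of a random partition, and argued that one should condition on the block sizes. Simulation cannot resolve small probabilities, and the exact formulas treat one cluster at a time. What is missing is the p-value of the distance itself, between whole partitions.

This is an instance of the classical problem of exact inference for contingency tables [2]. For the Rand distance with unrestricted block sizes, the general methods known to us take time $\exp(O(\sqrt n))$ or time proportional to $1/p$. We show that quasi-polynomial time suffices at every significance level, if the threshold may be moved slightly.

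In this paper:

- We give a deterministic scheme that approximates the null distribution of the Rand distance, of the sum of distances from a fixed partition to $k$ independent ones, and of Pearson's chi-square. One output serves all levels below a fixed inverse polynomial. Its tolerance at each level is $\varepsilon$ plus an $\varepsilon$ fraction of the two-sided critical deviation.
- We deduce p-values with relative error, up to a threshold shift. In the two-sided case the shift scales with the deviation from the mean. The result is thus informative even when the statistic is tightly concentrated.
- We prove that a suitable rounding of the block sizes has a small effect on the null distribution, with constants independent of $n$, of the number of blocks, and of the other partition.

Section 2 defines the statistics. Section 3 states the results and reviews prior work. Rounding is analyzed in Section 4, and the scheme in Section 5. Section 6 discusses what remains open.

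## 2. Comparing Clusterings

Consider two set-partitions of $n\ge4$ elements, with blocks $R_i$ of sizes $r_i$ and blocks $C_j$ of sizes $c_j$. The list of block sizes is the *shape* of a partition. In the *fixed shape model* the first partition is relabeled by a uniformly random permutation $\sigma$, giving the table $N_{ij}=|\sigma(R_i)\cap C_j|$.

The number of pairs co-clustered in both partitions, and the un-normalized Rand distance, are

$$a=\sum_{i,j}\binom{N_{ij}}2,\qquad d=\sum_i\binom{r_i}2+\sum_j\binom{c_j}2-2a .$$

For fixed shapes, the adjusted Rand index [3] is a constant multiple of $a-\mathbb Ea$. Pearson's statistic is $\chi^2=n\big(\sum_{i,j} N_{ij}^2/(r_ic_j)-1\big)$.

We treat these together. A *pair function* on an $m$-element set $V$ assigns a real number to each unordered pair of distinct elements. Let $K(R)$ be the indicator of the pairs inside $R$. For a vector $x$ on $V$, let $\Gamma(x)_{uv}=x_u+x_v$. For pair functions $A,B$ and a bijection $\sigma$ between their ground sets, put

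$$\langle A,B\rangle_\sigma=\sum_{\{u,v\}}A_{uv}B_{\sigma(u)\sigma(v)} .$$

For uniform $\sigma$ its mean is $(\sum A)(\sum B)/\binom m2$, or $0$ if $m=1$.

A *weighted shape* $s$ of size $m$ is a list of triples $(r_i,w_i,\gamma_i)$. The $r_i$ are positive integers with sum $m$, the weights $w_i$ are positive, and the $\gamma_i$ are real. Given any partition of $V$ into blocks $R_i$ of these sizes, we set

$$A_s=\sum_i w_iK(R_i)+\Gamma\Big(\sum_i\gamma_i1_{R_i}\Big).$$

A *block statistic* is a sum

$$T=\sum_{p=1}^k\langle A_{s_p},B_p\rangle_{\sigma_p}.$$

Here the $\sigma_p$ are independent uniform permutations of $n$ elements, and each $B_p$ has the form $\sum_j\beta_jK(C_j)$ for some partition. All $w_i,\gamma_i,\beta_j$ are required to be integers of absolute value at most $W$.

Taking $w_i=\beta_j=1$ and $\gamma_i=0$ gives $a$. Hence the consensus objective $S=\sum_pd(\pi_p,\pi)$, for a fixed $\pi$ and independently relabeled $\pi_p$, is a constant minus twice a nonnegative block statistic.

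Taking $w_i=2/r_i$, $\gamma_i=-1/r_i$ and $\beta_j=1/c_j$ gives

$$\langle A_s,B\rangle_\sigma=\sum_{i,j}\frac{N_{ij}^2}{r_ic_j}-(\text{number of blocks }R_i). \tag{1}$$

So $\chi^2$ is an affine function of a statistic of the same form, with rational parameters.

## 3. P-values for Set Partitions

FIXED SHAPE SIGNIFICANCE (FSS): *Given the shapes, a statistic $T$ and a threshold $x$, find $\Pr(|T-\mathbb ET|\ge x)$ or $\Pr(T\ge x)$.*

Write $Y=T-\mathbb ET$. The *critical deviation* at level $\alpha$ is

$$\rho(\alpha)=\min\{y\ge0:\ \Pr(Y>y)\le\alpha\ \text{ and }\ \Pr(Y<-y)\le\alpha\}.$$

For $J\subseteq\mathbb R$, let $J^\Delta$ be the set of points within distance $\Delta$ of $J$. All constants implied by $O(\cdot)$ are absolute.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $T$ be a block statistic, or Pearson's $\chi^2$ (in which case put $k=W=1$), and let $0<\varepsilon<1$. A deterministic algorithm running in time*

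$$\exp\big((\log(nkW)/\varepsilon)^{O(1)}\big)$$

*outputs the distribution of a random variable $\hat Y$ such that, for all $0<\alpha\le n^{-c_0}$ and all $J\subseteq\mathbb R$,*

$$\Pr(Y\in J)\le(1+\varepsilon)\Pr(\hat Y\in J^\Delta)+\varepsilon\alpha,$$

$$\Pr(\hat Y\in J)\le(1+\varepsilon)\Pr(Y\in J^\Delta)+\varepsilon\alpha,$$

*where $\Delta=\varepsilon(1+\rho(\alpha))$.*

Neither the output nor the running time depends on $\alpha$.

**Corollary 1.** *Let $T$ be as in Theorem 1, let $x\ge0$, and put $\Delta=\varepsilon(1+x)$. Let $Z=|T-\mathbb ET|$. If $T$ is nonnegative and $x\ge\mathbb ET$, we may instead take $Z=T$. Within the same time bound, a randomized algorithm finds $\hat p$ such that, with probability at least $0.99$,*

$$(1-\varepsilon)\Pr(Z\ge x+\Delta)\ \le\ \hat p\ \le\ (1+\varepsilon)\Pr(Z\ge x-\Delta).$$

This also calibrates the criterion of [1] for the benefit of an integration. For two data sets the optimal sum of distances is $d(\pi_1,\pi_2)$, so the corollary applies directly. For $k$ data sets, the Best-of-$k$ consensus of [1] has score $\min_jS_j$, where $S_j=\sum_{p\ne j}d(\pi_p,\pi_j)$. Under independent relabelings each $S_j$ is covered by Theorem 1, and

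$$\max_j\Pr(S_j\le y)\le\Pr(\min_jS_j\le y)\le k\max_j\Pr(S_j\le y).$$

We thus obtain the p-value of that score, with the corresponding tolerance, at the cost of a factor $k$.

Some tolerance is necessary. The reduction is the known one for maximizing a convex function of a table [4,5]. Take a unary instance $r_1,\dots,r_{3q}$ of 3-Partition, and let the second partition have $q$ equal blocks. Then $a$ can attain $a_{\max}=\sum_i\binom{r_i}2$ exactly when the instance is solvable. For $q\ge3$ we have $\mathbb Ea\le a_{\max}/3$. Deciding whether a p-value is zero is therefore NP-hard, for both kinds of test.

With $\varepsilon=n^{-2}$ and the threshold half a unit below the extreme value, Corollary 1 makes this decision. So the running time cannot be quasi-polynomial in $n/\varepsilon$ unless NP has randomized quasi-polynomial algorithms.

Exact methods for **FSS** include the network algorithm of Mehta and Patel [6], branch and bound [7], and recent methods that join partial tables [8]. Agresti [2] surveys the older work. Merging equal lists of residual block sizes gives the bound $\exp(O(\sqrt n))$ for $a$. Sampling takes on the order of $1/p$ trials.

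Normal approximations [9] and moderate deviation theorems [10] for such statistics need conditions on the instance or a restricted range of levels. The inequalities of Zou et al. [11] hold generally, but give upper bounds on the tail.

The closest algorithmic result is the efficient approximation scheme of Liu et al. [5] for the *smallest* Rand distance between two given shapes. It concerns one endpoint of the distribution and does not estimate probabilities. Algorithms for counting tables [12,13] work with the uniform measure on tables and do not constrain a quadratic statistic. We know of no earlier quasi-polynomial guarantee for the Rand or chi-square problem that covers all shapes and all levels.

## 4. Rounding a Shape

Fix $0<\delta\le1/12$, and let $s$ be a weighted shape of size $m\ge4$. The *score* of block $i$, and of each of its elements, is

$$\lambda_i=\gamma_i+\frac{w_i(r_i-1)}{m-2}. \tag{2}$$

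Let the *median* $z$ be the $\lceil m/2\rceil$-th smallest of the $m$ element scores.

The *bucket* of a real $x\ne0$ consists of its sign and $\lfloor\log_{1+\delta}|x|\rfloor$. Zero has its own bucket. Two blocks are in the same *class* if they agree in the buckets of $r_i$, of $w_i$ and of $\lambda_i-z$.

The *rounded shape* $\tilde s$ is formed class by class. We make the sizes as equal as possible, keeping their number and their sum. We give every block the least weight and the least score in its class. Then we recover $\gamma_i$ from (2). These operations preserve buckets, so $z$ is still the median. For $m\le3$ we put $\tilde s=s$.

For random variables $U,U'$, write $U\to_\kappa U'$ if they have a coupling in which

$$\big\|\,\mathbb E[(U'-U)^2\mid U]\,\big\|_{L/2}\le\kappa^2\|U\|_L^2\quad\text{for every even }L\ge2. \tag{3}$$

By Jensen's inequality it suffices to prove (3) while conditioning on more than $U$. Informally, (3) says that even after a rare value of $U$, a typical value of $U'$ is close to it.

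**Claim 1.** *Let $B$ be any pair function. Let $U$ and $\tilde U$ be the centered versions of $\langle A_s,B\rangle_\sigma$ and $\langle A_{\tilde s},B\rangle_\sigma$. Then $U\to_\kappa\tilde U$ and $\tilde U\to_\kappa U$ with $\kappa=O(\sqrt\delta)$.*

We prove this after three lemmas. Throughout the section $m\ge4$, both $B$ and $L\ge1$ are fixed, and

$$\Phi(A)=\big\|\langle A,B\rangle_\sigma-\mathbb E\langle A,B\rangle_\sigma\big\|_L .$$

This is a seminorm. It vanishes on constants and is unchanged when $V$ is permuted.

### 4.1. *The Linear Part*

The *degree* of $u$ in $A$ is $\sum_{v\ne u}A_{uv}$. Let $\Pi$ be the orthogonal projection onto the pair functions with all degrees zero. These are orthogonal to every $\Gamma(x)$. Since $u$ has degree $(m-2)x_u+\sum_vx_v$ in $\Gamma(x)$, we have

$$A_s=\Gamma(\lambda)+\Pi\Big(\sum_iw_iK(R_i)\Big)+\text{constant}, \tag{4}$$

where $\lambda$ is the vector of element scores. This is the Hoeffding decomposition. Write $U=U^{(1)}+U^{(2)}$ for the corresponding centered parts.

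**Lemma 1.** $\|U^{(1)}\|_L\le9\|U\|_L$ *and* $\|U^{(2)}\|_L\le10\|U\|_L$.

**Proof.** Let $P_t$ be the Markov semigroup on permutations with generator

$$\mathcal Lf(\sigma)=\frac1m\sum_{u<v}\big(f(\sigma\circ(uv))-f(\sigma)\big).$$

Summed over all transpositions, the change in a vector $x$ with sum zero is $-mx$. The summed change in a pair function $M$ with zero degrees is $-2(m-1)M$. Hence

$$P_tU=e^{-t}U^{(1)}+e^{-(2-2/m)t}U^{(2)}. \tag{5}$$

Solve for $U^{(1)}$ in terms of $U$ and $P_1U$. Since $P_1$ is a contraction and $2-2/m\ge3/2$,

$$\|U^{(1)}\|_L\le\frac{1+e^{-3/2}}{e^{-1}-e^{-3/2}}\|U\|_L\le9\|U\|_L .$$

The second bound follows from the triangle inequality. □

**Lemma 2.** *If $|x_u|\le|\lambda_u-z|$ for all $u$, then $\Phi(\Gamma(x))\le8\,\Phi(\Gamma(\lambda))$.*

**Proof.** Abbreviate $\Phi(\Gamma(\cdot))$ to $\phi$. Let $P$ hold the $\lfloor m/2\rfloor$ highest scoring elements and $P'$ the $\lfloor m/2\rfloor$ lowest. Match each $u\in P$ to some $u'\in P'$.

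Subtracting from $\lambda$ its image under all the swaps $u\leftrightarrow u'$ shows that

$$\phi\Big(\sum_{u\in P}(\lambda_u-\lambda_{u'})(1_u-1_{u'})\Big)\le2\phi(\lambda).$$

A single swap changes the sign of a single term. Also $|x_u|\le\lambda_u-\lambda_{u'}$ for $u\in P$. By convexity, the vector $y=\sum_{u\in P}x_u(1_u-1_{u'})$ has $\phi(y)\le2\phi(\lambda)$.

Averaging $y$ over the permutations of $V\setminus P$ gives $x1_P-t1_{V\setminus P}$ for some $t$. Averaging further over the permutations of $P$ gives $t'1_P-t1_{V\setminus P}$, where $t'$ has the sign of $t$. Up to a constant, this last vector is $-(t+t')1_{V\setminus P}$. Therefore $\phi(t1_{V\setminus P})\le\phi(y)$, and so $\phi(x1_P)\le2\phi(y)\le4\phi(\lambda)$.

The same argument applies to $P'$. If $m$ is odd, $x$ vanishes on the remaining element. □

### 4.2. *The Quadratic Part*

The next lemma lets two blocks of $s$ control an arbitrary set of comparable size. Its second step is a form of decoupling; see [11] for related decoupling inequalities.

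**Lemma 3.** *Let $X_1,X_2,\dots$ be disjoint subsets of $V$, with real coefficients $\omega_l$. Suppose that each $l$ is assigned two blocks $i(l),i'(l)$ of $s$, and that no block is used twice. Put $b_l=\min(r_{i(l)},r_{i'(l)})$, and suppose that*

$$b_l\ge2,\qquad |X_l|\le4b_l,\qquad|\omega_l|\le4\min(w_{i(l)},w_{i'(l)}).$$

*Then $M=\sum_l\omega_lK(X_l)$ satisfies $\Phi(\Pi M)=O(\Phi(A_s))$.*

**Proof.** A *sign vector of order $t$* has $t$ entries $+1$, $t$ entries $-1$, and all other entries zero. Put $(x\circ y)_{uv}=x_uy_v+x_vy_u$.

*Step 1.* Let $x_l,y_l$ be sign vectors of orders at most $4b_l$, with all supports pairwise disjoint. We show that

$$\Phi\Big(\sum_l\omega_l\,x_l\circ y_l\Big)=O(\Phi(A_s)). \tag{6}$$

First suppose that the orders are at most $\lfloor b_l/2\rfloor$. For signs $\xi,\xi'$, form a permuted copy $A(\xi,\xi')$ of $A_s$ as follows. Put the positive positions of $\xi x_l+\xi'y_l$ in block $i(l)$, and the negative positions in block $i'(l)$. Fill all remaining places in a way that does not depend on the signs.

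The indicators of the two blocks are then fixed vectors plus and minus $(\xi x_l+\xi'y_l)/2$. The $\Gamma$ term is affine in the signs. Averaging over independent uniform signs gives

$$\mathbb E\big[\xi\xi'A(\xi,\xi')\big]=\tfrac14\sum_l(w_{i(l)}+w_{i'(l)})\,x_l\circ y_l .$$

The right side therefore has seminorm at most $\Phi(A_s)$. This remains true when any of the $x_l$ are negated. Convexity now gives (6) with constant $8$.

In general, $\lfloor b_l/2\rfloor\ge b_l/3$. So each $x_l$ and each $y_l$ is a sum of $12$ disjointly supported sign vectors of order at most $\lfloor b_l/2\rfloor$, some possibly zero. Apply the special case $144$ times.

*Step 2.* Choose $\lfloor m/2\rfloor$ disjoint ordered pairs $e=(e^+,e^-)$ uniformly at random. Divide them at random into groups $F,F'$ of fixed sizes differing by at most one. Put $\varphi_e=1_{e^+}-1_{e^-}$ and define

$$\Psi M=\sum_{e\in F,\ f\in F'}\big(M_{e^+f^+}-M_{e^+f^-}-M_{e^-f^+}+M_{e^-f^-}\big)\,\varphi_e\circ\varphi_f .$$

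The bracket is the inner product of $M$ with $\varphi_e\circ\varphi_f$, which has zero degrees and squared length $4$. So the operator $\Psi$ is self-adjoint, satisfies $\Psi=\Pi\Psi\Pi$, and has trace $4|F||F'|$. Its expectation commutes with permutations.

The range of $\Pi$ is the irreducible representation $S^{(m-2,2)}$, of dimension $m(m-3)/2$ [14]. Hence $\mathbb E\Psi=c\,\Pi$ with

$$c=\frac{8|F||F'|}{m(m-3)}\ge\frac12,$$

because $|F||F'|\ge(m-3)(m+1)/16$.

For our $M$, each of the four terms in the bracket contributes plus or minus $\sum_l\omega_l\,x_l\circ y_l$. For the first term,

$$x_l=\sum_{e\in F:\ e^+\in X_l}\varphi_e,\qquad y_l=\sum_{f\in F':\ f^+\in X_l}\varphi_f,$$

and the others are analogous. These are disjointly supported sign vectors of order at most $|X_l|$. By (6), $\Phi(\Pi M)\le2\,\mathbb E\,\Phi(\Psi M)=O(\Phi(A_s))$. □

### 4.3. *One Element Moves*

Lemma 3 loses a constant factor, whereas Claim 1 needs a small one. We gain it by performing far more moves than the rounding requires, and interpolating.

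**Proof of Claim 1.** We prove $U\to_\kappa\tilde U$. The argument uses only that the two shapes share their buckets, class totals and median, and agree on classes of one block. It therefore applies equally in the other direction.

Within each class, choose integers $f_{ii'}\ge0$ such that moving $f_{ii'}$ elements from block $i$ to block $i'$ turns the sizes $r_i$ into $\tilde r_i$. We move elements only from blocks that shrink to blocks that grow, so $\sum_{i'}f_{ii'}\le\delta r_i$.

For an integer $0\le\theta\le1/\delta$, move $\theta f_{ii'}$ elements of $R_i$ to block $i'$, simultaneously for all $i,i'$. The moved elements are distinct and are chosen uniformly, independently for different $i$ and independently of $\sigma$. Call the new blocks $R_i^\theta$, and put

$$M_\theta=\sum_i\big(w_i+\theta(\tilde w_i-w_i)\big)K(R_i^\theta),\qquad Z_\theta=\langle\Pi(M_\theta-M_0),B\rangle_\sigma .$$

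At $\theta=1$ the blocks have the rounded sizes. This defines our coupling. By (4), $\tilde U-U=Z_1+Z'$, where $Z'$ is the change in the linear part.

Every element $u$ stays in its class, so its score changes by at most $\delta|\lambda_u-z|$. Lemmas 1 and 2, applied to each outcome of the moves, give

$$\|Z'\|_L\le72\,\delta\|U\|_L. \tag{7}$$

Next, for every allowed $\theta$,

$$\|Z_\theta\|_L=O(\|U\|_L). \tag{8}$$

To see this, fix the moves. Classes of one block, and classes of blocks of size one, contribute nothing to $M_\theta-M_0$. Any other class has $g\ge2$ blocks and supplies $\lfloor g/2\rfloor\ge g/3$ disjoint pairs of blocks. Its new sizes lie in $[0,2r_i]$ and its new weights in $[0,2w_i]$. So the part of $M_\theta$ coming from these classes is a sum of three functions to which Lemma 3 applies. The same holds for $M_0$, which proves (8).

Now consider

$$Q(\theta)=\mathbb E[Z_\theta^2\mid\sigma].$$

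For each $\sigma$, this is a polynomial in $\theta$ of degree at most $6$. Indeed, after expanding the square, each term involves at most two weights and the probability that at most four specified elements end in specified blocks. For $t$ distinct elements of one block $R_i$, that probability is a product of falling factorials of the destination counts, divided by $r_i(r_i-1)\cdots(r_i-t+1)$. The counts, including the number that stay, are affine in $\theta$. So this probability has degree at most $t$, and different blocks are independent.

Moreover $Q(0)=0$. Put $\tau=\lfloor1/(6\delta)\rfloor$, and let $\ell_0,\dots,\ell_6$ be the Lagrange polynomials for the points $0,\dots,6$. Then

$$Q(1)=\sum_{j=1}^6\ell_j(1/\tau)\,Q(j\tau).$$

For $j\ge1$ we have $\ell_j(0)=0$, so $|\ell_j(1/\tau)|=O(\delta)$. For $L\ge2$, Jensen's inequality and (8) give $\|Q(j\tau)\|_{L/2}=O(\|U\|_L^2)$. Hence $\|Q(1)\|_{L/2}=O(\delta)\|U\|_L^2$.

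Finally, $\mathbb E[(\tilde U-U)^2\mid\sigma]\le2Q(1)+2\,\mathbb E[Z'^2\mid\sigma]$, and (7) completes the proof. □

## 5. The Approximation Scheme

Let $T$ be a block statistic; we return to $\chi^2$ in Section 5.4. We may assume that $1/\varepsilon$ is an integer. Put $h=\lceil\log_2n\rceil$ and $\delta=c_1(\varepsilon/h)^4$, where $c_1>0$ is a sufficiently small rational constant.

For each $p$, arrange the blocks of $B_p$ as the leaves of a binary tree of depth at most $h$. A node $\nu$ represents the $m_\nu$ elements below it. For a weighted shape $s$ of size $m_\nu$, consider the statistic formed by $A_s$ and the restriction of $B_p$ to these elements. Let $\mu(\nu,s)$ be its mean and $Y(\nu,s)$ its centered version. At a leaf the restriction is constant, so $Y(\nu,s)=0$.

Let $\nu$ have children $\nu_0,\nu_1$. The elements sent to $\nu_0$ form a uniform subset of size $m_{\nu_0}$. If it contains $x_i$ elements of block $i$, then $s$ *splits* into

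$$s_0=\big((x_i,w_i,\gamma_i)\big)_i,\qquad s_1=\big((r_i-x_i,w_i,\gamma_i)\big)_i,$$

with empty blocks omitted. Since $B_p$ vanishes between the children,

$$Y(\nu,s)=G+Y(\nu_0,s_0)+Y(\nu_1,s_1),\qquad G=\mu(\nu_0,s_0)+\mu(\nu_1,s_1)-\mu(\nu,s). \tag{9}$$

The two variables $Y(\nu_0,s_0)$ and $Y(\nu_1,s_1)$ are independent given the split.

**Algorithm 1. Round-and-Split (RS)**
Given a node $\nu$ and a weighted shape $s$ of size $m_\nu$,

1. If $\nu$ is a leaf, return $0$.
2. Replace $s$ by $\tilde s$.
3. Split it at random into $s_0,s_1$, and compute $G$ as in (9).
4. Return $G+\mathrm{RS}(\nu_0,s_0)+\mathrm{RS}(\nu_1,s_1)$.

Let $\hat Y$ be the sum of independent runs at the $k$ roots, with each $G$ rounded to the nearest multiple of $\varepsilon/(nk)$. This last rounding changes the sum by at most $\varepsilon/2$.

We do not sample $\hat Y$. We compute its distribution exactly by dynamic programming. Rounding to shrink a dynamic program is familiar in approximate counting [15]. What needs proof here is that it preserves the deviations from the mean at all levels.

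### 5.1. *Moments and Critical Deviations*

**Lemma 4.** *There is an absolute $c_0$ such that, for $0<\alpha\le n^{-c_0}$, the least even integer $L\ge\ln(1/\alpha)$ satisfies $\|Y\|_L=O(\rho(\alpha))$.*

**Proof.** We use the martingale method for logarithmic Sobolev inequalities on permutations [16,17], followed by Gross's argument [18]. Let $q\ge\max(2,\ln n)$, and define

$$\psi(x,y)=q\,(x^{1/q}-y^{1/q})(x^{1-1/q}-y^{1-1/q}),\qquad x,y>0 .$$

This function is homogeneous of degree one. It is jointly convex, since weighted geometric means are concave. For $0<x\le e^q$,

$$x\ln x-x+1\le2e\,\psi(x,1). \tag{10}$$

For $x\ge1$, the left side is at most $(x-1)\ln x$, while $q(x^{1/q}-1)\ge\ln x$ and $x^{1-1/q}-1\ge(x-1)/(2e)$. For $x\le1$, the left side is at most $(1-x)^2$, while $q(1-x^{1/q})\ge1-x$ and $1-x^{1-1/q}\ge(1-x)/2$.

Write $\operatorname{Ent}g=\mathbb Eg\ln g-\mathbb Eg\ln\mathbb Eg$. A positive function $g$ on a uniform space of at most $n$ points has $g/\mathbb Eg\le n\le e^q$. By (10) and convexity,

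$$\operatorname{Ent}g\le2e\,\mathbb E\,\psi(g(y),g(y')), \tag{11}$$

where $y,y'$ are independent uniform points.

Now let $g>0$ be a function of a permutation of $n$ elements, and write $g^{uv}(\sigma)=g(\sigma\circ(uv))$. Reveal $\sigma(1),\sigma(2),\dots$ in turn, use the chain rule for entropy, and apply (11) at each step. The conditional laws given two values of $\sigma(u)$ are coupled by a transposition $(uv)$ with $v>u$. Convexity of $\psi$ therefore gives

$$\operatorname{Ent}g\le2e\sum_{u<v}\frac{\mathbb E\,\psi(g,g^{uv})}{n-u+1}.$$

Averaging over the order in which positions are revealed replaces each coefficient $1/(n-u+1)$ by at most $2/n$. With $g=f^q$ we obtain

$$\operatorname{Ent}f^q\le-8e\,q\,\mathbb E[f^{q-1}\mathcal Lf].$$

For $f_t=P_tf$ and a varying exponent $q=q(t)$,

$$\frac d{dt}\ln\|f_t\|_q=\frac{(q'/q^2)\operatorname{Ent}f_t^q+\mathbb E[f_t^{q-1}\mathcal Lf_t]}{\mathbb Ef_t^q}.$$

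This is nonpositive when $q'=q/(8e)$. As $8e\ln2<16$, we conclude that

$$\|P_{16}f\|_{2q}\le\|f\|_q\qquad\text{for all }q\ge\max(2,\ln n).$$

The bound extends to all real $f$ because $|P_tf|\le P_t|f|$. It extends to $k$ independent permutations by Minkowski's inequality.

Equation (5) with $m=n$, and hence Lemma 1, also holds for $Y$ under the product semigroup. Applying the last bound to $Y^{(1)}$ and $Y^{(2)}$ gives

$$\|Y\|_{2q}\le(9e^{16}+10e^{32})\|Y\|_q\le e^{35}\|Y\|_q . \tag{12}$$

Take $c_0=142$ and $q=\ln(1/\alpha)/71$, so that $q\ge2\ln n$. We may assume that $Y$ is not identically zero. The Paley–Zygmund inequality for $|Y|^q$ gives

$$\Pr\big(|Y|>\tfrac12\|Y\|_q\big)\ge\tfrac9{16}e^{-70q}>2\alpha .$$

Thus $\|Y\|_q\le2\rho(\alpha)$. Since $L\le128q$, seven applications of (12) finish the proof. □

### 5.2. *Accuracy*

The trees have many nodes. The next lemma shows that we pay for rounding only once per level.

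**Lemma 5.** *Suppose that $U_\nu\to_\kappa U'_\nu$ for each $\nu$, and that all these variables have mean zero. Then the sums of independent copies satisfy $\sum U_\nu\to_{5\kappa}\sum U'_\nu$.*

**Proof.** Use the couplings independently. Put

$$D_\nu=\mathbb E[U'_\nu-U_\nu\mid U_\nu],\qquad Q_\nu=\mathbb E[(U'_\nu-U_\nu)^2\mid U_\nu].$$

Given all the $U_\nu$, the second moment of the total change is at most $(\sum D_\nu)^2+\sum Q_\nu$. The $D_\nu$ are independent with mean zero, and for every integer $j\ge1$,

$$\mathbb ED_\nu^{2j}\le\mathbb EQ_\nu^j\le\kappa^{2j}\,\mathbb EU_\nu^{2j}.$$

Let $\xi_\nu$ be independent uniform signs. Expanding the powers and comparing term by term gives, for even $L$,

$$\Big\|\sum\xi_\nu D_\nu\Big\|_L\le\kappa\Big\|\sum\xi_\nu U_\nu\Big\|_L,$$

$$\Big\|\sum Q_\nu\Big\|_{L/2}\le\kappa^2\Big\|\sum U_\nu^2\Big\|_{L/2}\le\kappa^2\Big\|\sum\xi_\nu U_\nu\Big\|_L^2 .$$

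By the standard symmetrization inequality, inserting or removing the signs changes the norm of a sum of independent centered variables by a factor of at most $2$. The left side of (3) is therefore at most $(16+4)\kappa^2\|\sum U_\nu\|_L^2$. □

**Lemma 6.** *The variable $\hat Y$ satisfies both inequalities of Theorem 1.*

**Proof.** Let $H_j$ be the total output when shapes are rounded only at depths less than $j$, and the values $G$ are kept exact. By (9), $H_0$ has the law of $Y$. Also $|H_h-\hat Y|\le\varepsilon/2$.

Condition on the history $\mathcal F$ of all splits at depths less than $j$. It determines the shapes $s_\nu$ at depth $j$ and the sum $g$ of the earlier values $G$. By (9), the conditional laws of $H_j$ and $H_{j+1}$ are those of

$$g+\sum_\nu Y(\nu,s_\nu)\qquad\text{and}\qquad g+\sum_\nu Y(\nu,\tilde s_\nu),$$

each with independent centered summands.

Apply Claim 1 and Lemma 5 conditionally, raise (3) to the power $L/2$, and average over $\mathcal F$. For either of the two variables $H$ we have $g=\mathbb E[H\mid\mathcal F]$, so $\|H-g\|_L\le2\|H\|_L$. Hence

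$$H_j\to_\kappa H_{j+1},\qquad H_{j+1}\to_\kappa H_j,\qquad\kappa=O(\sqrt\delta).$$

If $U\to_\kappa U'$, then $\|U\|_L\le\|\mathbb E[U'\mid U]\|_L+\kappa\|U\|_L$, and so $(1-\kappa)\|U\|_L\le\|U'\|_L$. Since $\kappa h\le1/2$, it follows that $\|H_j\|_L\le2\|Y\|_L$ for all $j$.

Fix $\alpha$, and take $L$ from Lemma 4. Put $\eta=\varepsilon/(4h)$ and $b=\Delta/(2h)$. Let $U,U'$ be two consecutive $H_j$, in either order, and let $Q=\mathbb E[(U'-U)^2\mid U]$ in the corresponding coupling. By Markov's inequality and the choice of $\delta$,

$$\Pr(Q>\eta b^2)\le\Big(\frac{4\kappa^2\|Y\|_L^2}{\eta b^2}\Big)^{L/2}\le\big(O(\delta h^3/\varepsilon^3)\big)^{L/2}\le(\eta e^{-2})^{L/2}\le\eta\alpha .$$

Where $Q\le\eta b^2$, the conditional probability that $|U'-U|>b$ is at most $\eta$. Therefore, for every $J$,

$$\Pr(U\in J)\le(1-\eta)^{-1}\Pr(U'\in J^b)+\eta\alpha .$$

Iterate this $h$ times, in either direction. The factor is at most $(1-\varepsilon/4)^{-1}\le1+\varepsilon$, and the additive term is at most $\varepsilon\alpha$. The total shift, including the rounding of the values $G$, is at most $\Delta/2+\varepsilon/2\le\Delta$. □

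### 5.3. *Running Time*

**Lemma 7.** *The distribution of $\hat Y$ can be computed exactly in time $\exp(\Lambda^{O(1)})$, where $\Lambda=\log_2(nkW)/\varepsilon$.*

**Proof.** Weights remain integers in $[1,W]$. By (2), each rounding multiplies a common denominator of the $\gamma_i$ by $m_\nu-2$ and increases $\max|\gamma_i|$ by at most $2W$. So at a given node, all scores and all $\gamma_i$ have absolute value $O(hW)$ and a common denominator of at most $n^{h+1}$, which depends only on the node.

Each such number has $O(\Lambda^2)$ bits, and there are $\Lambda^{O(1)}$ possible classes. A rounded shape is determined by four numbers per class: the number of blocks, their total size, the least weight and the least score. Hence only $\exp(\Lambda^{O(1)})$ rounded shapes can occur at a node.

Given one of them, we need the joint law of $(\tilde s_0,\tilde s_1,G)$. A split $(x_i)$ with $\sum x_i=m_{\nu_0}$ has probability

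$$\prod_i\binom{r_i}{x_i}\Big/\binom{m_\nu}{m_{\nu_0}}.$$

The score of block $i$ in either child depends only on $i$ and $x_i$. So there are polynomially many candidates for the two medians, and we try each pair.

For a fixed pair, scan the blocks and branch on $x_i$ with multiplicity $\binom{r_i}{x_i}$. Maintain the four numbers for every class of each child. Maintain also the running total

$$\sum_i\Big(w_i\binom{x_i}2+(m_{\nu_0}-1)\gamma_ix_i\Big),$$

which ends at $\sum A_{s_0}$, and its analogue for $s_1$. A child with at most three elements is recorded explicitly. Merge equal records, adding their multiplicities. There are $\exp(\Lambda^{O(1)})$ records.

At the end, keep the records in which the sizes and the guessed medians are correct. Both can be read from the class totals, since a class includes the sign of $\lambda_i-z$. Each split is counted exactly once, and its record determines $(\tilde s_0,\tilde s_1,G)$.

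A pass down the trees lists the reachable rounded shapes. A pass up computes their output distributions by convolution, and a final convolution combines the roots. All values are multiples of $\varepsilon/(nk)$ of magnitude $(nkW)^{O(1)}$. The probabilities at $\nu$ have denominators dividing $m_\nu!$, so all arithmetic is on numbers of polynomial length. □

### 5.4. *Completing the Proofs*

**Proof of Theorem 1.** For block statistics, combine Lemmas 6 and 7.

For $\chi^2$, round the parameters in (1) up to multiples of $1/W$. This changes the statistic by $O(n^3/W)$ for every $\sigma$. Choose an integer $W=\Theta(n^3/\varepsilon)$ so that the centered statistic, and hence $\rho(\alpha)$, changes by at most $\varepsilon/4$. After multiplication by $W^2/n$, the new statistic is a constant plus a block statistic with parameters $O(W)$. Apply the result to it with $\varepsilon/2$, and scale back. □

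**Proof of Corollary 1.** Let $F(y)=\Pr(Z\ge y)$. By the Chernoff bound, with probability $0.99$ a sample of size $O(n^{c_0}/\varepsilon^2)$ either estimates $F(x-\Delta)$ within a factor $1\pm\varepsilon$ or correctly reports that $F(x-\Delta)\le n^{-c_0}$. In the first case we return the estimate.

In the second case, apply Theorem 1 with $\varepsilon/4$. Return $\hat p=\Pr(|\hat Y|\ge x)$ or $\hat p=\Pr(\hat Y+\mathbb ET\ge x)$, according to the test.

For either test, $y\ge x$ and $\alpha\ge F(y)$ imply $\rho(\alpha)\le y$. In the one-sided case this holds because $-x\le-\mathbb ET\le Y\le T$. So at both levels $\alpha=F(x-\Delta)$ and $\alpha=F(x+\Delta)$, the shift in Theorem 1 is at most $\frac\varepsilon4(1+x+\Delta)\le\Delta$. The two levels give, respectively,

$$\hat p\le(1+\varepsilon/2)F(x-\Delta),\qquad(1-\varepsilon/4)F(x+\Delta)\le(1+\varepsilon/4)\,\hat p .$$

If either level is zero, let $\alpha$ tend to zero instead. The stated bounds follow. □

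## 6. Discussion and Future Work

We have shown that, in the fixed shape model and up to a small threshold shift, Rand and chi-square p-values of any size can be approximated in quasi-polynomial time. The result is one of complexity. Its exponents and constants are large, and we do not propose the scheme for practical use in its present form.

Three questions remain. First, can the time be made polynomial for fixed $\varepsilon$? Second, the tolerance in Theorem 1 is governed by the wider of the two tails. For a one-sided test it would be better to depend only on the tail being tested. Third, for $k\ge3$ we calibrate a fixed candidate partition and the Best-of-$k$ score, but not the optimal median. Its null distribution involves a minimum over all partitions, and appears to need a different idea.
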